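# Bounded penalty parameters and strong stationarity in an augmented Lagrangian method for complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Leyffer and Vanaret conjectured that, on mathematical programs with equilibrium constraints (MPECs), the penalty parameter of their augmented Lagrangian method stays bounded under strong stationarity and must diverge without it. We prove forms of both statements for a proximal variant of that method. The variant replaces the filter by a cumulative test and tries one two-variable exchange per iteration. We assume locally Lipschitz gradients, an objective that is bounded below, a coercive constraint violation, and successful feasibility restoration. If MPEC-LICQ holds at the feasible limit points, then the penalty parameter and the multipliers stay bounded and every limit point is strongly stationary. With gradient projection as the inner solver, $O(\epsilon^{-2})$ evaluations then give an $\epsilon$-KKT pair with bounded multipliers. Neither strict complementarity nor a second-order condition is needed. Conversely, a bounded penalty parameter implies strong stationarity if the side constraints are affine or MPEC-MFCQ holds. For a convex objective, affine side constraints and a tighter inner tolerance, the penalty parameter is bounded if and only if every feasible limit point is strongly stationary, with no constraint qualification.

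**Keywords** Augmented Lagrangian · Complementarity constraints · Strong stationarity · Complexity

**Mathematics Subject Classification** 90C30 · 90C33

## 1 Introduction

Complementarity constraints arise in bilevel optimization, contact mechanics and market models (Luo et al. 1996). A popular way to handle them is to write them as products and call a nonlinear programming solver. The resulting problem violates the Mangasarian–Fromovitz constraint qualification at every feasible point, so standard convergence theory does not apply.

We consider the problem

$$\begin{aligned}\underset{x}{\text{minimize}}\ \ & f(x)\\ \text{subject to}\ \ & h(x)=0,\\ & p_e(x):=x_ix_j=0,\quad e=\{i,j\}\in\mathcal E,\\ & x\in X:=\{x\in\mathbb R^n: l\le x\le u\},\end{aligned}\tag{MPEC}$$

where the bounds $l<u$ may be infinite and $\mathcal E$ is a set of pairs of distinct indices. The indices that occur in $\mathcal E$ form the set $\mathcal V$, and $l_i=0$, $u_i=\infty$ for $i\in\mathcal V$. Other inequalities enter the side constraints $h$ through slacks. In the usual MPEC the pairs are disjoint, but we allow them to overlap.

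Let $c=(h,p)$, with multipliers $y=(\mu,-\lambda)$. The augmented Lagrangian is

$$\mathcal L_\rho(x,y)=f(x)-\mu^Th(x)+\lambda^Tp(x)+\tfrac12\rho\|c(x)\|^2 .$$

We measure primal and dual infeasibility by

$$\eta(x):=\|c(x)\|,\qquad \omega(x,y):=\operatorname{dist}\big(0,\nabla_x\mathcal L_0(x,y)+N_X(x)\big),$$

where $N_X$ is the normal cone. Thus $\omega$ is the norm of the projected gradient (Calamai and Moré 1987). The columns of $\nabla h$ are the constraint gradients.

A feasible point $z$ is *strongly stationary* if it is a KKT point of (MPEC), that is, if $\omega(z,y)=0$ for some $y$. For disjoint pairs this agrees with the usual definition (Fletcher et al. 2006). Such a point has no feasible first-order descent direction. For feasible $z$, let

$$T(z):=N_X(z)+\operatorname{span}\{\mathbf e_j: j\in\mathcal V,\ z_j=0\},$$

where $\mathbf e_j$ is a coordinate vector. We use three standard notions (Scheel and Scholtes 2000).

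- The point $z$ is *weakly stationary* if $\nabla h(z)\mu-\nabla f(z)\in T(z)$ for some $\mu$.
- *MPEC-MFCQ* holds at $z$ if $\nabla h(z)\mu\in T(z)$ implies $\mu=0$.
- *MPEC-LICQ* holds at $z$ if the gradients of $h$ and of the active bounds are linearly independent.

MPEC-LICQ implies MPEC-MFCQ, and it is a generic property of MPECs (Scholtes and Stöhr 2001).

### 1.1 Augmented Lagrangian methods for MPECs

The main attraction of augmented Lagrangian methods is that the penalty parameter need not tend to infinity. Leyffer and Vanaret (2020, Remark 1) suggest that this advantage survives for MPECs that satisfy a strong-stationarity condition, and is lost for MPECs without strongly stationary points.

Known bounds on the penalty parameter do not settle this question. The classical ones require LICQ and second-order sufficiency (Conn et al. 1991; Andreani et al. 2007). Fernández and Solodov (2012) remove the constraint qualification, but start near a primal-dual solution that satisfies second-order sufficiency. Bolte et al. (2018) and Liu et al. (2026) need no second-order condition, and the latter obtain $O(\epsilon^{-2})$ complexity with a fixed penalty. Both require the penalized constraints to have a uniformly surjective Jacobian, whereas $\nabla p_e$ vanishes when $x_i=x_j=0$.

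For MPECs, the analysis has concentrated on limit points. Under MPEC-LICQ, Izmailov et al. (2012) obtain C-stationarity, and they obtain strong stationarity if a certain multiplier sequence is assumed to be bounded. With second-order subproblem solutions, Andreani et al. (2018) obtain M-stationarity. Both C- and M-stationary points can have descent directions. Relaxation and penalty methods reach strong stationarity under second-order and strict complementarity assumptions (Scholtes 2001; Hu and Ralph 2004), or with exact second-order points of the subproblems (Anitescu et al. 2007).

Two recent methods exclude descent directions without such assumptions. Nurkanović and Leyffer (2025) do so under MPEC-MFCQ by solving linear programs with complementarity constraints. Birgin and Martínez (2026), whose work is closest to ours, do so under MPEC-LICQ by adding constraint-preserving swaps to an augmented Lagrangian method. Their main theorem holds regardless of how the penalty parameter behaves. That behavior is our subject.

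We study a method whose subproblems have only bound constraints. Under Assumption 4.1, and provided that feasibility restoration succeeds, we prove three results.

1. If MPEC-LICQ holds at the feasible limit points, then the penalty parameter and multipliers are bounded and all limit points are strongly stationary. With gradient projection as the inner solver, the complexity is $O(\epsilon^{-2})$, the same order as steepest descent without constraints (Theorem 1).
2. If $h$ is affine or MPEC-MFCQ holds, then a bounded penalty parameter implies strong stationarity (Theorem 2).
3. If $f$ is convex, $h$ is affine and a tighter inner tolerance is used, then the penalty parameter is bounded exactly when all feasible limit points are strongly stationary (Theorem 3). This includes degenerate linear programs with complementarity constraints.

To our knowledge, Theorem 1 is the first global result that derives a bounded penalty parameter for an augmented Lagrangian method on (MPEC) without a second-order condition. Our results concern a variant of the method of Leyffer and Vanaret, and we make no claim about their filter algorithm itself.

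Section 2 introduces the penalty test and Sect. 3 states the algorithm. Section 4 contains the proofs, and Sect. 5 gives two examples that show the limits of the results.

## 2 A cumulative penalty test

The first-order multiplier update is

$$y^{(k)}=y^{(k-1)}-\rho\,c(x^{(k)}).\tag{2.1}$$

With $\eta_k:=\eta(x^{(k)})$, it raises the augmented Lagrangian by exactly $\rho\eta_k^2$. Let

$$\Delta_k:=\mathcal L_\rho(x^{(k-1)},y^{(k-1)})-\mathcal L_\rho(x^{(k)},y^{(k-1)})$$

be the reduction achieved by the inner minimization. As long as $\rho$ is fixed,

$$\mathcal L_\rho(x^{(N)},y^{(N)})=\mathcal L_\rho(x^{(0)},y^{(0)})-\sum_{k=1}^N\Delta_k+P_N,\qquad P_N:=\sum_{k=1}^N\rho\eta_k^2 .\tag{2.2}$$

Leyffer and Vanaret (2020, Lemma 6) use this balance in their analysis. We use it to control the penalty parameter.

**Definition 1** A *stage* is a maximal run of iterations with the same $\rho$. Its iterates are numbered from $0$, and we set $\sigma:=\rho^{1/4}$. The trial pair $(x^{(N)},y^{(N)})$ is *acceptable* if

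$$P_N\le\sigma.\tag{2.3}$$

The test only asks that $\eta_k$ be square summable, with a prescribed bound on the sum. This suits complementarity constraints. Because $p\ge0$ on $X$, the multipliers $\lambda$ increase monotonically. Their contribution to $P_N$ is therefore a Riemann sum for $\int p\,d\lambda$, which we bound by showing that $p_e=O(\lambda_e^{-2})$ while $\mu$ and $\omega$ stay bounded.

## 3 Detailed algorithm statement

As in the proximal method of multipliers (Rockafellar 1976), iteration $k$ approximately minimizes

$$\psi_k(x):=\mathcal L_\rho(x,y^{(k)})+\frac1{2\sigma}\|x-x^{(k)}\|^2$$

over $X$. We describe how this minimization starts, when it stops, and what happens when (2.3) fails.

### 3.1 Exchange step

Choose a pair $e=\{i,j\}$ with the largest multiplier $\lambda_e^{(k)}$, labeled so that $x_i^{(k)}\ge x_j^{(k)}$. If $p_e(x^{(k)})>0$, define

$$t:=x_i^{(k)},\qquad x^E:=x^{(k)}+t(\mathbf e_j-\mathbf e_i)\in X .$$

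The inner minimization starts from $\hat x^{(0)}=x^E$ if

$$\psi_k(x^E)\le\psi_k(x^{(k)})-t^2.\tag{3.1}$$

In all other cases it starts from $\hat x^{(0)}=x^{(k)}$.

This step costs one function evaluation. It exploits the negative curvature of $x_ix_j$, as do the second-order analyses of Scholtes (2001) and Anitescu et al. (2007), and it is related to the swaps of Birgin and Martínez (2026). It makes no attempt to preserve $h=0$.

### 3.2 Termination of inner minimization

Define

$$\Delta(x):=\mathcal L_\rho(x^{(k)},y^{(k)})-\mathcal L_\rho(x,y^{(k)}),\qquad \xi(x):=\operatorname{dist}\big(0,\nabla\psi_k(x)+N_X(x)\big).$$

The *trial point* $x^{(k+1)}$ may be any $x\in X$ with $\psi_k(x)\le\psi_k(\hat x^{(0)})$ and

$$\sigma\,\xi(x)^2\le\Delta(x)+\eta(x)^2.\tag{3.2}$$

Hence any monotone bound-constrained solver can be used, with or without second-order steps. For Theorem 3 only, we also require

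$$\sigma^2\,\xi(x)\le\Delta(x)+\eta(x)^2.\tag{3.3}$$

Let $x\in X$ satisfy $\psi_k(x)\le\psi_k(x^{(k)})$, and set $\hat y=y^{(k)}-\rho c(x)$. Since $\nabla_x\mathcal L_0(x,\hat y)=\nabla_x\mathcal L_\rho(x,y^{(k)})$, we have

$$\|x-x^{(k)}\|^2\le2\sigma\Delta(x),\qquad \omega(x,\hat y)\le\xi(x)+\frac{\|x-x^{(k)}\|}{\sigma},\qquad \omega(x,\hat y)^2\le2\xi(x)^2+\frac{4\Delta(x)}\sigma .\tag{3.4}$$

Our complexity bound refers to *gradient projection*. This solver generates minor iterates

$$\hat x^{(j+1)}=\operatorname{Proj}_X\big(\hat x^{(j)}-\alpha\nabla\psi_k(\hat x^{(j)})\big),$$

where $\alpha$ is the first of $1,\frac12,\frac14,\dots$ that reduces $\psi_k$ by at least $\|\hat x^{(j+1)}-\hat x^{(j)}\|^2/(2\alpha)$. It stops at the first $\hat x^{(j)}$ with $j\ge1$ that passes the termination test.

### 3.3 Restoration phase

Each stage starts from a pair that satisfies

$$x^{(0)}\in X,\qquad\rho\,\eta(x^{(0)})^2\le1,\qquad\|y^{(0)}\|^2\le\rho,\qquad\lambda^{(0)}\ge0.\tag{3.5}$$

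When (2.3) fails, we double $\rho$ and call a restoration phase to find such a pair. For example, it may reduce $\eta^2$ over $X$ and scale down the current multipliers if necessary. As usual, restoration can fail by approaching an infeasible stationary point of $\eta^2$. If a feasible point is known, then failure can always be avoided.

### 3.4 Complete algorithm

**Algorithm 1: Augmented Lagrangian method with exchange steps**

Given $\rho=\rho_0\ge1$ and $(x^{(0)},y^{(0)})$ satisfying (3.5), set $k\leftarrow0$ and repeat:

1. Choose $\hat x^{(0)}$ as in Sect. 3.1.
2. Starting from $\hat x^{(0)}$, reduce $\psi_k$ over $X$ until (3.2) holds. Call the result $x^{(k+1)}$.
3. Set $y^{(k+1)}\leftarrow y^{(k)}-\rho\,c(x^{(k+1)})$.
4. If $P_{k+1}\le\sigma$, accept the pair and set $k\leftarrow k+1$. Otherwise set $\rho\leftarrow2\rho$, obtain a new pair $(x^{(0)},y^{(0)})$ satisfying (3.5) from the restoration phase, and set $k\leftarrow0$.

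Within a stage, the multipliers are neither damped nor safeguarded. All trial pairs have $\lambda\ge0$.

## 4 Convergence proof

**Assumption 4.1**

- **A1** The functions $f$ and $h$ are differentiable with locally Lipschitz gradients.
- **A2** The function $f$ is bounded below on $X$, and $\eta(x)\to\infty$ as $\|x\|\to\infty$ in $X$.

We make these assumptions throughout, and we consider runs in which every restoration phase succeeds after finitely many steps. A *limit point* is a limit point of the sequence of all trial points, accepted or not.

The set $C:=\{x\in X:\eta(x)\le1\}$ is compact. By (2.3) and (3.5), it contains all accepted points and all starting points of stages. Within a stage we write

$$\omega_k:=\omega(x^{(k)},y^{(k)}),\qquad s_k:=\|x^{(k)}-x^{(k-1)}\|,$$

and $\xi_k$ is the value of $\xi$ with which $x^{(k)}$ was returned. By (3.2) and (3.4),

$$s_k^2\le2\sigma\Delta_k,\qquad\sigma\omega_k^2\le6\Delta_k+2\eta_k^2\qquad(k\ge1).\tag{4.1}$$

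The letter $K$ denotes a constant that may change from line to line. In Lemmas 3, 6, 7 and 9 it does not depend on $\rho$.

*Outline of Convergence Proof.* Lemmas 1–3 give basic estimates. Lemmas 4 and 5 treat a stage that never ends and establish strong stationarity. Lemmas 6 and 7 show that such a stage is reached under MPEC-LICQ, and Lemma 8 counts evaluations. Lemma 9 treats convex problems without a constraint qualification.

**Lemma 1** *Gradient projection satisfies (3.2) and (3.3) after finitely many steps.*

*Proof* On $X$ we have

$$\psi_k(x)\ge\inf_Xf-\frac{\|y^{(k)}\|^2}{2\rho}+\frac{\|x-x^{(k)}\|^2}{2\sigma}.$$

Hence the minor iterates and the points tried in the line search lie in a compact convex set. Let $\Lambda\ge1$ be a Lipschitz constant of $\nabla\psi_k$ on this set. Every $\alpha\le1/\Lambda$ passes the line search, so $\alpha\ge1/(2\Lambda)$. The optimality condition of the projection gives $\xi(\hat x^{(j+1)})\le(1/\alpha+\Lambda)\|\hat x^{(j+1)}-\hat x^{(j)}\|$, and therefore

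$$\xi(\hat x^{(j+1)})^2\le18\Lambda^2\big(\psi_k(\hat x^{(j)})-\psi_k(\hat x^{(j+1)})\big).\tag{4.2}$$

If the first step is zero, then $\xi(\hat x^{(1)})=0$ and both tests hold. Otherwise $\Delta(\hat x^{(j)})\ge\psi_k(\hat x^{(0)})-\psi_k(\hat x^{(1)})>0$ for all $j\ge1$, while (4.2) forces $\xi(\hat x^{(j)})\to0$. □

The next lemma also covers a trial point that has not yet been accepted. Let $K_0:=\max_Cf-\inf_Xf+\frac32$.

**Lemma 2** *Consider a stage with $\sigma\ge2K_0$ that generates a trial point $x^{(N)}$, $N\ge1$. If $\|\mu^{(N-1)}\|^2\le\sigma\rho/2$, then*

$$\sum_{k=1}^N\Delta_k\le2\sigma,\qquad\sum_{k=1}^N\eta_k^2\le\frac9{\sigma^3},\qquad\sum_{k=1}^Ns_k^2\le4\sigma^2,\qquad\sum_{k=1}^N\omega_k^2\le14.\tag{4.3}$$

*In particular, $x^{(N)}\in C$.*

*Proof* By (3.5), $\mathcal L_\rho(x^{(0)},y^{(0)})\le\max_Cf+\frac32$. Because $\lambda^Tp\ge0$,

$$\mathcal L_\rho(x^{(N)},y^{(N-1)})\ge\inf_Xf-\|\mu^{(N-1)}\|^2/\rho+\tfrac14\rho\eta_N^2 .$$

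Combining these bounds with (2.2) and $P_{N-1}\le\sigma$ gives

$$\sum_{k=1}^N\Delta_k+\tfrac14\rho\eta_N^2\le K_0+\sigma+\tfrac12\sigma\le2\sigma .$$

This proves the first bound and shows that $P_N\le9\sigma$, which is the second bound. Since $\sigma\ge3$, we have $9/\sigma^3\le1$. The last two bounds now follow from (4.1). □

We write

$$\nabla_x\mathcal L_0(x,y)=\nabla f(x)-\nabla h(x)\mu+q,\qquad q_i:=\sum_{j:\{i,j\}\in\mathcal E}\lambda_{\{i,j\}}x_j .$$

If $x\in X$ and $\lambda\ge0$, then all terms of $q_i$ are nonnegative, so a bound on $q_i$ bounds each of them.

**Lemma 3** *Let $x\in C$, $\lambda\ge0$ and $\Gamma:=1+\|\mu\|+\omega(x,y)$. Then*

$$\lambda_e^2\,p_e(x)\le K\Gamma^2\quad(e\in\mathcal E),\qquad x_i^2q_i\le K\Gamma\eta(x)\quad(i\in\mathcal V).$$

*Proof* If $j\in\mathcal V$ and $x_j>0$, then no bound on $x_j$ is active. Hence $|\partial_j\mathcal L_0|\le\omega$ and $q_j\le K\Gamma$. For $e=\{i,j\}$ with $p_e(x)>0$, it follows that $\lambda_ex_i\le K\Gamma$ and $\lambda_ex_j\le K\Gamma$. Multiplying these inequalities gives the first claim. The second follows from $x_i^2q_i=\sum_{e\ni i}(\lambda_ex_i)\,p_e(x)$. □

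The penalty parameter is bounded exactly when some stage is infinite. We consider this case next.

**Lemma 4** *In an infinite stage, $\sum_{k\ge1}(\Delta_k+\eta_k^2+\omega_k^2)<\infty$.*

*Proof* The test (2.3) gives $\sum\eta_k^2\le1$, so $\liminf\sqrt N\eta_N=0$. By (2.1) and the Cauchy–Schwarz inequality, $\|y^{(N)}\|\le\|y^{(0)}\|+\rho\sqrt N$. Therefore

$$\mathcal L_\rho(x^{(N)},y^{(N)})\ge\inf_Xf-\|y^{(N)}\|\eta_N$$

is bounded below along a subsequence. Since $\Delta_k\ge0$, (2.2) implies $\sum\Delta_k<\infty$. The claim for $\omega_k$ follows from (4.1). □

Lemma 4 does not yet give KKT points, because the multipliers could diverge. The exchange step prevents this for $\lambda$.

**Lemma 5** *Consider an infinite stage. Assume that $h$ is affine, or that MPEC-MFCQ holds at every limit point. Then $\lambda^{(k)}$ converges and every limit point is strongly stationary. Under MPEC-MFCQ, $\mu^{(k)}$ is also bounded.*

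*Proof* All limit points are feasible by Lemma 4. By the definition of $\omega_k$,

$$\nabla h(x^{(k)})\mu^{(k)}-\nabla f(x^{(k)})=q^{(k)}+\nu^{(k)}-r^{(k)},\qquad\nu^{(k)}\in N_X(x^{(k)}),\quad\|r^{(k)}\|=\omega_k.\tag{4.4}$$

Along a subsequence with $x^{(k)}\to z$, we eventually have $N_X(x^{(k)})\subseteq N_X(z)$.

First assume MPEC-MFCQ, and suppose that $\|\mu^{(k)}\|\to\infty$ along such a subsequence. For $i\in\mathcal V$ with $z_i>0$, Lemma 3 gives $q_i^{(k)}=o(\|\mu^{(k)}\|)$. The remaining part of $q^{(k)}$ lies in $T(z)$. Dividing (4.4) by $\|\mu^{(k)}\|$ and passing to a further subsequence, we find a unit vector $\bar\mu$ with $\nabla h(z)\bar\mu\in T(z)$. This is a contradiction, so $\mu^{(k)}$ is bounded.

Under either assumption, the gradients of $\psi_k-(\lambda^{(k)})^Tp$ therefore have a common Lipschitz constant $\Lambda$ on a ball containing $C$ and all exchange points.

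Let $M_k:=\max_e\lambda_e^{(k)}$, which is nondecreasing in $k$. For $k\ge1$, the pair $e=\{i,j\}$ chosen at $x^{(k)}$ satisfies

$$M_k=\lambda_e^{(k-1)}+\rho\,p_e(x^{(k)})\le M_{k-1}+\rho\,p_e(x^{(k)}).\tag{4.5}$$

Suppose that $M_k\ge\Lambda+2$ and $p_e(x^{(k)})>0$, and let $d=\mathbf e_j-\mathbf e_i$. Neither variable is at a bound, and

$$\nabla\psi_k(x^{(k)})=\nabla_x\mathcal L_0(x^{(k)},y^{(k)})+\rho\nabla c(x^{(k)})c(x^{(k)}).$$

Hence $|\nabla\psi_k(x^{(k)})^Td|\le K(\omega_k+\eta_k)$. Along $x^{(k)}+td$, the product $p_e$ has quadratic term $-t^2$, and all other products are affine in $t$. Thus

$$\psi_k(x^E)-\psi_k(x^{(k)})\le K(\omega_k+\eta_k)t+(\Lambda-M_k)t^2\le K(\omega_k+\eta_k)t-2t^2 .$$

If (3.1) fails, this gives $t<K(\omega_k+\eta_k)$. If (3.1) holds, then $t^2\le\Delta_{k+1}$. Because $t$ is the larger of the two variables, $p_e(x^{(k)})\le t^2$. By (4.5),

$$M_k-M_{k-1}\le\rho\big(\Delta_{k+1}+K(\omega_k^2+\eta_k^2)\big)\qquad\text{whenever }M_k\ge\Lambda+2.\tag{4.6}$$

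The right-hand side is summable by Lemma 4. Hence $M_k$ is bounded, and the monotone sequence $\lambda^{(k)}$ has a limit $\lambda^*$.

Finally, let $z$ be a limit point. Under MPEC-MFCQ, we pass to the limit in (4.4) along a subsequence on which $\mu^{(k)}$ converges. If $h$ is affine, then (4.4) shows that $-\nabla f(z)-\nabla p(z)\lambda^*$ lies in the closure of $\operatorname{range}\nabla h+N_X(z)$. This cone is polyhedral and hence closed. In both cases $z$ is a KKT point. □

We now show that an infinite stage is reached under MPEC-LICQ. Let

$$\mathcal I_\delta(x):=\{i:l_i+\delta\le x_i\le u_i-\delta\}.$$

We call $x$ *$\delta$-regular* if $\|(\nabla h(x)\mu)_{\mathcal I_\delta(x)}\|\ge\delta\|\mu\|$ for all $\mu$. This property is preserved when $\delta$ is reduced. If MPEC-LICQ holds at $z$, then there is a $\delta>0$ such that all points of $X$ near $z$ are $\delta$-regular.

Bounding multiplier increments by primal steps is a standard device (Bolte et al. 2018; Liu et al. 2026). The point of the next lemma is that the bound for $\mu$ does not depend on $\lambda$.

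**Lemma 6** *For every $\delta>0$ there are $\bar\eta\in(0,1]$ and $K$ with the following property. Let $x,x'\in X$ be $\delta$-regular and $\lambda,\lambda'\ge0$. Denote the errors of $(x,y)$ and $(x',y')$ by $\eta,\omega$ and $\eta',\omega'$. If $\eta,\eta'\le\bar\eta$, then*

$$\|\mu\|\le K(1+\omega),\qquad\|\mu'-\mu\|\le K\big(\|x'-x\|+\omega+\omega'+\eta+\eta'\big).$$

*Proof* No bound with an index in $\mathcal I_{\delta/2}(x)$ is active. Lemma 3 therefore gives

$$\big\|(\nabla f(x)-\nabla h(x)\mu)_{\mathcal I_{\delta/2}(x)}\big\|\le\omega+K(1+\|\mu\|+\omega)\eta.\tag{4.7}$$

By regularity, the left-hand side is at least $\delta\|\mu\|-\max_C\|\nabla f\|$. Choosing $\bar\eta$ with $K\bar\eta\le\delta/2$ proves the first claim. The right-hand side of (4.7) is then at most $K(\omega+\eta)$. The same estimates hold for $(x',y')$.

If $\|x'-x\|>\delta/2$, the second claim follows from the first. Otherwise $\mathcal I:=\mathcal I_\delta(x')\subseteq\mathcal I_{\delta/2}(x)$. Using (4.7) at both points, we obtain

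$$\delta\|\mu'-\mu\|\le\big\|(\nabla h(x')(\mu'-\mu))_{\mathcal I}\big\|\le K(\omega+\omega'+\eta+\eta')+K(1+\|\mu\|)\|x'-x\| .$$

Since $C$ is bounded, the first claim bounds the last term by $K(\|x'-x\|+\omega)$. □

**Lemma 7** *For every $\delta>0$ there is a $\bar\rho$ with the following property. If a stage has $\rho\ge\bar\rho$, and all its trial points with $\eta\le\delta$ are $\delta$-regular, then the stage is infinite and (4.3) holds for all $N$. Moreover, $\|\mu^{(k)}\|\le K$ for $k\ge1$. These conclusions also hold if exchange steps are omitted.*

*Proof* We use induction on $N$. Suppose that the stage generates $x^{(N)}$ and that $\|\mu^{(N-1)}\|^2\le\sigma\rho/2$. For $N=1$ and large $\rho$, this follows from (3.5).

By Lemma 2, the bounds (4.3) hold. For large $\rho$ we thus have $\eta_k\le\min\{\delta,\bar\eta\}$ and $\omega_k^2\le14$ for $1\le k\le N$. Lemma 6 gives $\|\mu^{(k)}\|\le K$ for these $k$. Lemma 3 then gives

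$$p_e(x^{(k)})\le\phi(\lambda_e^{(k)}),\qquad\phi(\tau):=\min\{1,K/\tau^2\}.$$

The function $\phi$ is nonincreasing, and $\rho\,p_e(x^{(k)})=\lambda_e^{(k)}-\lambda_e^{(k-1)}\ge0$. Hence

$$\sum_{k=1}^N\rho\,p_e(x^{(k)})^2\le\sum_{k=1}^N\phi(\lambda_e^{(k)})\big(\lambda_e^{(k)}-\lambda_e^{(k-1)}\big)\le\int_0^\infty\phi(\tau)\,d\tau<\infty.\tag{4.8}$$

For the side constraints, $\rho\|h(x^{(k)})\|^2=\|\mu^{(k)}-\mu^{(k-1)}\|^2/\rho$. We use (3.5) for $k=1$ and Lemma 6 for $k\ge2$. Together with (4.3) and $\sigma^2\le\rho$, this yields

$$\sum_{k=1}^N\rho\|h(x^{(k)})\|^2\le\frac{(\sqrt\rho+K)^2}\rho+\frac K\rho\sum_{k=1}^N(s_k^2+\omega_k^2+\eta_k^2)\le K.\tag{4.9}$$

By (4.8) and (4.9), $P_N$ is bounded by a constant that depends on neither $N$ nor $\rho$. So is $\|\mu^{(N)}\|$. For $\rho$ above a threshold independent of $N$, we obtain $P_N\le\sigma$ and $\|\mu^{(N)}\|^2\le\sigma\rho/2$. The pair is accepted, and the induction continues. The exchange step has not been used. □

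**Lemma 8** *Consider an infinite stage with bounded multipliers, in which the inner solver is gradient projection with the test (3.2). There is a $K$ such that, for every $\epsilon\in(0,1]$, at most $K\epsilon^{-2}$ evaluations of $f$, $c$ and their gradients produce a pair $(x,y)$ with $x\in X$ and*

$$\eta(x)\le\epsilon,\qquad\omega(x,y)\le\epsilon,\qquad\|y\|\le K.\tag{4.10}$$

*Proof* Since $x^{(k)}$ and $y^{(k)}$ are bounded, the compact set and the constant $\Lambda$ in Lemma 1 can be chosen independently of $k$. Each minor iterate $\hat x=\hat x^{(j)}$, $j\ge1$, thus costs a bounded number of evaluations, even if the exchange step is charged to it. The provisional multipliers $\hat y=y^{(k)}-\rho c(\hat x)$ are bounded.

If $\hat x$ violates (3.2), then $\Delta(\hat x)+\eta(\hat x)^2<\sigma\xi(\hat x)^2$, and (3.4) gives

$$\eta(\hat x)^2+\omega(\hat x,\hat y)^2\le(\sigma+6)\,\xi(\hat x)^2 .$$

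By (4.2), the sum of these terms over the stage is at most $18\Lambda^2(\sigma+6)\sum_k\Delta_k$. The remaining minor iterates are the trial points. By Lemma 4, the sum of $\eta^2+\omega^2$ over all minor iterates is therefore finite. Hence at most $K\epsilon^{-2}$ of them have $\max\{\eta,\omega\}>\epsilon$. □

Without MPEC-LICQ, Lemma 6 is unavailable. For convex problems we instead adapt the primal-dual distance argument of Rockafellar (1976). The products $p_e$ make this argument valid only locally, so we must combine the distances to several solutions.

**Lemma 9** *Let $f$ be convex and $h$ affine, and let all trial points also satisfy (3.3). If $\rho\to\infty$, then some limit point is weakly stationary but not strongly stationary.*

*Proof* Let $\Omega$ be the set of weakly stationary limit points, and suppose that all of them are strongly stationary. We show that every stage with sufficiently large $\rho$ is infinite, which contradicts $\rho\to\infty$. The set $\Omega$ is compact, because $T(x)\subseteq T(z)$ for feasible $x$ near $z$, and because $\operatorname{range}\nabla h+T(z)$ is closed.

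*Step 1: local inequalities.* Let $z$ be feasible, and let $x\in X$ be so close to $z$ that

$$z_i\le\tfrac54x_i\qquad\text{for all }i\in\mathcal V.\tag{4.11}$$

Label each $e=\{i,j\}$ so that $z_j=0$. Then

$$\nabla p_e(z)^T(x-z)=z_ix_j\le\tfrac54p_e(x),\qquad\nabla p_e(x)^T(x-z)=2p_e(x)-z_ix_j\ge\tfrac34p_e(x).$$

Since $\nabla h^T(x-z)=h(x)$, every $y$ with $\lambda\ge0$ satisfies

$$\nabla_x\mathcal L_0(x,y)^T(x-z)\ge\nabla f(x)^T(x-z)-\mu^Th(x)+\tfrac34\lambda^Tp(x).\tag{4.12}$$

Now let $z\in\Omega$ have KKT multipliers $\mu^z,\lambda^z$. We may take $\lambda^z\ge0$, because increasing $\lambda^z$ only increases gradient components at active lower bounds. Convexity and the KKT conditions give

$$\nabla f(x)^T(x-z)\ge\nabla f(z)^T(x-z)\ge(\mu^z)^Th(x)-\tfrac54(\lambda^z)^Tp(x).$$

Therefore

$$\nabla_x\mathcal L_0(x,y)^T(x-z)\ge G_z(x,y):=-(\mu-\mu^z)^Th(x)+\tfrac12(\lambda-3\lambda^z)^Tp(x).\tag{4.13}$$

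For $z\in\Omega$, choose $\delta_z\in(0,1/21]$ such that (4.11) holds for all $x\in X$ with $\|x-z\|\le21\delta_z$. Choose a finite set $Z\subseteq\Omega$ such that the open balls with centers $z\in Z$ and radii $\delta_z/20$ cover $\Omega$. Let $O$ be their union. If $\Omega$ is empty, let $O=\emptyset$, and let $Z$ consist of one point $z\in X$ with $\mu^z=0$, $\lambda^z=0$ and $\delta_z=0$. In that case we use only the estimates below for points outside $O$.

*Step 2: trial points outside $O$.* Call a trial pair $(x^{(k)},y^{(k)})$ *controlled* if the hypotheses of Lemma 2 hold in its stage for some $N\ge k$. By (3.3), (3.4), (4.3) and the boundedness of $C$,

$$\sum_{k=1}^N\xi_k\le3/\sigma,\qquad\omega_k\le K/\sigma,\qquad\eta_k\le3\sigma^{-3/2}.\tag{4.14}$$

We claim that there is a $\theta>0$ such that, for all large $\rho$, every controlled pair with $x\notin O$ satisfies

$$-\mu^Th(x)+\tfrac12\lambda^Tp(x)\le-\theta.\tag{4.15}$$

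Otherwise there is a sequence of controlled pairs with $\rho\to\infty$, $x\to z\notin O$ and $\liminf(-\mu^Th+\frac12\lambda^Tp)\ge0$. The point $z$ is feasible. The left-hand side of (4.12) is at most $\omega\|x-z\|$, so $\limsup(-\mu^Th+\frac34\lambda^Tp)\le0$. Subtracting shows that $\lambda^Tp\to0$.

Because $x_iq_i\le\lambda^Tp$, we get $q_i\to0$ for all $i\in\mathcal V$ with $z_i>0$. The decomposition (4.4), which holds for every trial pair, then gives $-\nabla f(z)\in\operatorname{range}\nabla h+T(z)$. Thus $z\in\Omega\subseteq O$, a contradiction.

*Step 3: a potential function.* Fix a stage with large $\rho$. For $z\in Z$ define

$$\pi_z(x):=\|x-z\|^2-\delta_z^2,\qquad W_z(y):=\frac{\|\mu-\mu^z\|^2}\rho+\frac{\|\lambda-3\lambda^z\|^2}{2\rho},$$

$$\Phi_z^k:=\frac{\pi_z(x^{(k)})}\sigma+W_z(y^{(k)}),\qquad\Phi^k:=\min_{z\in Z}\Phi_z^k .$$

Expanding the squares and using (2.1), we obtain

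$$\Phi_z^k-\Phi_z^{k-1}+\frac{s_k^2}\sigma+\frac{\rho\eta_k^2}2\le2\left[\frac{(x^{(k)}-x^{(k-1)})^T(x^{(k)}-z)}\sigma+G_z(x^{(k)},y^{(k)})\right].$$

Let the $k$th pair be controlled. If $z\in\Omega$ and $\|x^{(k)}-z\|\le21\delta_z$, then (4.13) bounds the bracket by $\nabla\psi_{k-1}(x^{(k)})^T(x^{(k)}-z)\le\xi_k$. If $x^{(k)}\notin O$, then (4.15) bounds it by $K/\sigma+K\eta_k-\theta$, which is negative for large $\rho$. In both cases,

$$\Phi_z^k+s_k^2/\sigma+\tfrac12\rho\eta_k^2\le\Phi_z^{k-1}+2\xi_k.\tag{4.16}$$

*Step 4: induction.* Suppose that the stage generates $x^{(N)}$ and that $\|y^{(k)}\|^2\le\sigma\rho/2$ for all $k<N$. This holds for $N=1$. The pairs $1,\dots,N$ are then controlled. For $k<N$, $z,z'\in Z$ and large $\rho$,

$$|W_z(y^{(k)})-W_{z'}(y^{(k)})|\le\frac{\delta_z^2}{4\sigma}.\tag{4.17}$$

Indeed, the left-hand side vanishes if $z=z'$. Otherwise $\delta_z>0$, and the left-hand side is at most $K(1+\|y^{(k)}\|)/\rho\le K\sigma^{-3/2}$.

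We claim that

$$\Phi^k+\tfrac12\rho\eta_k^2\le\Phi^{k-1}+2\xi_k+\frac{s_k^2}{100\sigma},\qquad1\le k\le N.\tag{4.18}$$

Let $z'$ attain the minimum in $\Phi^{k-1}$. If $x^{(k)}\notin O$ or $\|x^{(k)}-z'\|\le21\delta_{z'}$, then (4.16) for $z'$ proves the claim.

Otherwise choose $z\in Z$ with $\|x^{(k)}-z\|<\delta_z/20$. If $\pi_{z'}(x^{(k-1)})<0$, then $\|x^{(k-1)}-z'\|<\delta_{z'}$, and so $s_k>20\delta_{z'}$. Whatever the sign of $\pi_{z'}(x^{(k-1)})$, it follows that $-\pi_{z'}(x^{(k-1)})\le s_k^2/400$. Using (4.17), we find

$$\begin{aligned}\sigma(\Phi_z^{k-1}-\Phi^{k-1})&\le\Big(s_k+\frac{\delta_z}{20}\Big)^2-\delta_z^2+\frac{\delta_z^2}4+\frac{s_k^2}{400}\\&\le s_k^2+\Big(\frac{s_k\delta_z}{10}-\frac{\delta_z^2}2\Big)+\frac{s_k^2}{400}\le s_k^2+\frac{s_k^2}{100},\end{aligned}$$

because the term in parentheses in the second line is at most $s_k^2/200$. Together with (4.16) for $z$, this proves (4.18).

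By (3.5), $\Phi^0\le K$. Also $\Phi^N\ge\|y^{(N)}\|^2/(4\rho)-K$. Summing (4.18) and using (4.3) and (4.14) gives

$$\frac{\|y^{(N)}\|^2}{4\rho}+\frac{P_N}2\le K+\frac\sigma{25}\le\frac\sigma8$$

for $\rho$ above a threshold independent of $N$. Hence the $N$th pair is accepted and $\|y^{(N)}\|^2\le\sigma\rho/2$. By induction, the stage is infinite. □

We can now state the main results. All three concern Algorithm 1 under Assumption 4.1, in a run in which restoration always succeeds.

**Theorem 1** *Assume that MPEC-LICQ holds at every feasible limit point.*

1. *The penalty parameter is increased finitely often, the multipliers are bounded, and every limit point is strongly stationary.*
2. *If the inner solver is gradient projection with the test (3.2), then a pair satisfying (4.10) is found within $K\epsilon^{-2}$ function and gradient evaluations, where $K$ does not depend on $\epsilon\in(0,1]$.*
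3. *If MPEC-LICQ holds at every feasible point, then there is a $\bar\rho$, depending only on the problem, such that the penalty parameter is never increased when $\rho_0\ge\bar\rho$. In that case the constant in part 2 depends only on the problem and on $\rho_0$.*

*Proof* Suppose that $\rho\to\infty$. We claim that there is a $\delta>0$ such that, in all late stages, every trial point with $\eta\le\delta$ is $\delta$-regular. Otherwise a sequence of counterexamples with $\delta\to0$ would accumulate at a feasible limit point where MPEC-LICQ fails. Lemma 7 now shows that some stage is infinite, a contradiction. Parts 1 and 2 follow from Lemmas 5 and 8, since the earlier stages cost a finite number of evaluations that does not depend on $\epsilon$.

For part 3, the same compactness argument gives a $\delta>0$ such that every $x\in X$ with $\eta(x)\le\delta$ is $\delta$-regular. Lemma 7 then applies to the first stage. Together with (3.5), it bounds $\mu^{(k)}$ and the sums in (4.3) in terms of the problem and $\rho_0$. These bounds control $\lambda^{(k)}$ through (4.6), and hence they control the constants in Lemma 8. □

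**Theorem 2** *Assume that $h$ is affine, or that MPEC-MFCQ holds at every feasible limit point. If the penalty parameter is bounded, then every limit point is strongly stationary. In particular, $\rho\to\infty$ if such a problem has no strongly stationary point.*

*Proof* The iterates of an infinite stage lie in $C$, so they have a limit point. Apply Lemmas 4 and 5. □

**Theorem 3** *Let $f$ be convex and $h$ affine, and let all trial points also satisfy (3.3). Then the following are equivalent.*

1. *The penalty parameter is bounded.*
2. *Every feasible limit point is strongly stationary.*
3. *Every weakly stationary limit point is strongly stationary.*

*Proof* Theorem 2 shows that 1 implies 2, and 2 clearly implies 3. Lemma 9 shows that 3 implies 1. □

**Remark 1** The bound on $y$ in (4.10) matters, because small values of $\eta$ and $\omega$ also occur near points with descent directions; see Example 1. Given (4.10), a Taylor expansion of $\mathcal L_0(\cdot,y)$ yields

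$$f(z)\ge f(x)-K\epsilon-K\|z-x\|^2\qquad\text{for every feasible }z,$$

with $K$ independent of $\epsilon$. This single inequality covers all branches of the feasible set, of which there may be exponentially many.

## 5 Examples

The first example shows that the exchange step cannot simply be omitted.

**Example 1** Consider

$$\text{minimize }(x_1-1)^2+(x_2-1)^2\quad\text{subject to}\quad x_1+x_2+x_3=3,\quad x_1x_2=0,\quad x\ge0 .$$

Assumption 4.1 holds. So does MPEC-LICQ, because some variable is positive at each feasible point.

Run Algorithm 1 with gradient projection and without exchange steps, from $x^{(0)}=(0,0,3)$, $y^{(0)}=0$ and a sufficiently large $\rho_0$. By Lemmas 7 and 4, the penalty parameter never changes and $\eta_k,\omega_k\to0$. By symmetry $x_1^{(k)}=x_2^{(k)}$, so $x^{(k)}\to(0,0,3)$.

This point is not strongly stationary, since $(1,0,-1)$ is a feasible descent direction. Thus a bounded penalty parameter and vanishing errors do not by themselves imply a KKT limit, even under MPEC-LICQ.

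The second example shows that MPEC-LICQ cannot be replaced by MPEC-MFCQ in Theorem 1. It is a bounded version of an example of Scheel and Scholtes (2000).

**Example 2** Minimize $x_1+x_2-x_3$ subject to

$$-1\le x_3,\quad x_3\le4x_1,\quad x_3\le4x_2,\quad x_1+x_2\le1,\quad x_1,x_2\ge0,\quad x_1x_2=0,$$

with slacks for the three general inequalities. Assumption 4.1 holds. MPEC-MFCQ holds at every feasible point: with the vanishing complementarity variables fixed at zero, all other inequalities become strict when $x_3=-\frac12$ and the remaining complementarity variable, if any, equals $\frac12$.

A strongly stationary point must solve the linear program on its branch, so it must be the origin. There the direction $(1,1,4)$ satisfies the linearized constraints and has slope $-2$. Hence no strongly stationary point exists. By Theorem 2, $\rho\to\infty$ in every run in which restoration succeeds.

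## 6 Conclusions

Under Assumption 4.1 and successful restoration, we have established the link between bounded penalty parameters and strong stationarity that Leyffer and Vanaret suggested, for a proximal variant of their method. Under MPEC-LICQ, complementarity constraints force neither an infinite penalty parameter nor a worse order of complexity than unconstrained gradient descent. For convex objectives and affine side constraints, with the tighter test (3.3), the link is an equivalence and needs no constraint qualification.

Several questions remain. We do not know which condition characterizes a bounded penalty parameter when MPEC-LICQ fails and either $f$ is nonconvex or $h$ is nonlinear. We have no complexity bound for the variant that enforces (3.3). Finally, the choice $\sigma=\rho^{1/4}$ was made for the proofs, and we have not tested the method numerically.

## References

Andreani R, Birgin EG, Martínez JM, Schuverdt ML (2007) On augmented Lagrangian methods with general lower-level constraints. SIAM J Optim 18:1286–1309

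Andreani R, Secchin LD, Silva PJS (2018) Convergence properties of a second order augmented Lagrangian method for mathematical programs with complementarity constraints. SIAM J Optim 28:2574–2600

Anitescu M, Tseng P, Wright SJ (2007) Elastic-mode algorithms for mathematical programs with equilibrium constraints: global convergence and stationarity properties. Math Program 110:337–371

Birgin EG, Martínez JM (2026) Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity. arXiv:2611.08404

Bolte J, Sabach S, Teboulle M (2018) Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence. Math Oper Res 43:1210–1232

Calamai PH, Moré JJ (1987) Projected gradient methods for linearly constrained problems. Math Program 39:93–116

Conn AR, Gould NIM, Toint PL (1991) A globally convergent augmented Lagrangian algorithm for optimization with general constraints and simple bounds. SI J Numer Anal 28:545–572

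Fernández D, Solodov MV (2012) Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. SIAM J Optim 22:384–407

Fletcher R, Leyffer S, Ralph D, Scholtes S (2006) Local convergence of SQP methods for mathematical programs with equilibrium constraints. SIAM J Optim 17:259–286

Hu XM, Ralph D (2004) Convergence of a penalty method for mathematical programming with complementarity constraints. J Optim Theory Appl 123:365–390

Izmailov AF, Solodov MV, Uskov EI (2012) Global convergence of augmented Lagrangian methods applied to optimization problems with degenerate constraints, including problems with complementarity constraints. SIAM J Optim 22:1579–1606

Leyffer S, Vanaret C (2020) An augmented Lagrangian filter method. Math Methods Oper Res. https://doi.org/10.1007/s00186-020-00713-x

Liu B, Deng K, Wang Z, Wen Z (2026) A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates. arXiv:2608.19847

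Luo Z-Q, Pang J-S, Ralph D (1996) Mathematical programs with equilibrium constraints. Cambridge University Press, Cambridge

Nurkanović A, Leyffer S (2025) A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints. arXiv:2501.13835

Rockafellar RT (1976) Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math Oper Res 1:97–116

Scheel H, Scholtes S (2000) Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. Math Oper Res 25:1–22

Scholtes S (2001) Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. SIAM J Optim 11:918–936

Scholtes S, Stöhr M (2001) How stringent is the linear independence assumption for mathematical programs with complementarity constraints? Math Oper Res 26:851–863
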